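# Counting principal components by optimal transport: the role of latent dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of principal components to retain can be chosen by projecting half of a data set and minimising its Wasserstein distance to the other half. This rule was proposed together with the Latent Metric Space model, on numerical evidence. We determine what it selects under that model with Gaussian noise, for $n$ observations in dimension $p\gg\log n$. If the kernel has finite rank, the rule finds the rank when $p$ exceeds $n/2$ by a constant factor. Below $n/2$ the outcome depends on the dimension $d$ of the latent manifold. The rank is still found if $p\gg n^{2/d}$, whereas for $p\ll n^{2/d}$ the rule adds asymptotically $\kappa\log(np^{-d/2})$ components of noise, with $\kappa$ an explicit function of $p/n$. For a finite mixture with $p\ll n$ this is about $2.5\log n$ components. For Gaussian fields with a smooth kernel of infinite rank and $p\gg n$, the rule keeps the Mercer eigenvalues above $2\sigma^2/n$, where $\sigma^2$ is the noise variance.

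## 1 Introduction

Analyses which look for clusters, loops or manifolds in high-dimensional data commonly begin with principal component analysis (PCA), and so with a decision about how many components to keep. When there is no response variable against which to validate this decision, it must be made from the data matrix alone.

Whiteley et al. [2022] introduced the Latent Metric Space model to explain why principal component scores display manifold structure, and suggested a geometric way to make the decision. One half of the data is projected onto its leading $k$ principal directions, and $k$ is chosen to bring the result as close as possible, in Wasserstein distance, to the untouched second half. In their experiments the chosen dimension was near the rank of the model's kernel when that rank was finite. When it was infinite, the rule chose a moderate dimension, which grew as the noise was reduced.

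These experiments used $n=500$ observations in dimension $p=1000$. Is the agreement with the rank a general fact? Would it survive if more observations were collected? What is being estimated when the rank is infinite?

There is a reason for caution. A Wasserstein distance is a minimum over pairings of the two halves, and the pairing is chosen with sight of the held-out data. It can therefore align the noise in one half with unrelated noise in the other. It must also pair points which are close on the latent manifold, and this limits its freedom.

In this work we resolve the competition between these two effects. We find that the rule is consistent for the rank in high dimension, and that it can be made inconsistent by adding observations. Where the change occurs depends on the dimension of the latent manifold, a quantity which the population eigenvalues do not determine.

## 2 The model and the Wasserstein rule

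### 2.1 Model definition and assumptions

Let $\mathcal Z$ be a compact metric space and $\mu$ a Borel probability measure with support $\mathcal Z$. The data matrix $\mathbf Y\in\mathbb R^{n\times p}$ has entries
$$\mathbf Y_{ij}=X_j(Z_i)+\sigma\mathbf E_{ij}.$$
The latent variables $Z_i$ are i.i.d. with law $\mu$, the $X_j$ are square-integrable random fields on $\mathcal Z$, and $\mathbf E$ is noise. These three ingredients are independent. We always assume:

**A1.** *The fields are i.i.d. and the kernel $f(z,z'):=\mathbb E[X_1(z)X_1(z')]$ is continuous. The entries of $\mathbf E$ are i.i.d. standard normal, and $\sigma>0$.*

Let $\lambda_1^f\ge\lambda_2^f\ge\cdots$ and $u_1^f,u_2^f,\dots$ be the Mercer eigenvalues and eigenfunctions of $f$ in $L_2(\mu)$. The feature map $\phi(z):=((\lambda_l^f)^{1/2}u_l^f(z))_{l\ge1}$ satisfies $f(z,z')=\langle\phi(z),\phi(z')\rangle$. Put $\mathcal M:=\phi(\mathcal Z)$. Section 3 uses two more assumptions.

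**A2.** *Exactly $r$ of the $\lambda_l^f$ are non-zero, where $1\le r<\infty$. We then regard $\phi$ as $\mathbb R^r$-valued.*

**A3.** *$\mathcal M$ is contained in an embedded $d$-dimensional $C^2$ submanifold $\widetilde{\mathcal M}$ of $\mathbb R^r$, and $\phi(Z_1)$ has a bounded density with respect to volume on $\widetilde{\mathcal M}$.*

The set $\mathcal M$ may be disconnected or have a boundary. The case $d=0$ is that of a finite mixture.

All limits are taken as $n\to\infty$ with $p=p(n)$, while $\mathcal Z$, $\mu$, $\sigma$ and the law of $X_1$ stay fixed. We write "w.h.p." for "with probability tending to one", $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

### 2.2 Wasserstein dimension selection

Take $n=2m$. Denote the first $m$ rows of $\mathbf Y$ by $Y_1,\dots,Y_m$, forming a matrix $\mathbf Y_1$, and the others by $Y_1',\dots,Y_m'$. Primes on data and latent variables refer to the second half.

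Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $m^{-1}\mathbf Y_1^\top\mathbf Y_1$, and let $\mathbf P_k$ project onto the span of $v_1,\dots,v_k$. For a fixed order $s\in[1,\infty)$, define
$$\mathcal W_k:=\min_\pi\Big(\frac1m\sum_{j=1}^m|\mathbf P_kY_{\pi(j)}-Y_j'|^s\Big)^{1/s},\tag{1}$$
where $\pi$ ranges over permutations of $\{1,\dots,m\}$, which we call matchings. The selected dimension $\hat r$ is any minimiser of $\mathcal W_k$ over $1\le k\le\min(n,p)$. With $s=1$ this is algorithm 3 of Whiteley et al. [2022].

## 3 The selected dimension under finite rank

For $\gamma\in[0,1]$, let $\kappa(\gamma)$ be the maximiser over $a\ge0$ of the strictly concave function
$$J(a):=a\Big(2\sqrt{1-e^{-2/a}}-1-\sqrt\gamma\Big),\qquad J(0):=0.\tag{2}$$
Since $J'(0+)=1-\sqrt\gamma$, we have $\kappa(\gamma)>0$ exactly when $\gamma<1$.

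**Theorem 1.** *Assume **A1** and **A2**, and suppose $p/\log n\to\infty$ and $2p/n\to\gamma\in[0,\infty]$. Then $\hat r\ge r$ w.h.p., and:*

*i) if $\gamma>1$, then $\hat r=r$ w.h.p.*

*Suppose instead that $\gamma\le1$, assume **A3**, and put $N:=np^{-d/2}$. Then:*

*ii) if $N\to0$, then $\hat r=r$ w.h.p.;*

*iii) if $N$ is bounded, then $\hat r$ is bounded in probability;*

*iv) if $N\to\infty$, then*
$$\frac{\hat r-r}{\log N}\to\kappa(\gamma)\quad\text{in probability.}$$

The proof is given in section B.

#### The roles of $n$, $p$ and $d$

The theorem gives the following picture.

| Latent dimension | $\hat r=r$ w.h.p. if | $\hat r\to\infty$ in probability if |
|---|---|---|
| $d=0,1$ | $\gamma>1$ | $\gamma<1$ |
| $d=2$ | $\gamma>1$ | $\gamma=0$ |
| $d\ge3$ | $p/n^{2/d}\to\infty$ | $p/n^{2/d}\to0$ |

The experiments of Whiteley et al. [2022] have $2p/n=4$, which is on the consistent side whatever the latent space.

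To interpret $N$, rescale the data by $p^{-1/2}$. Within the signal subspace, noise then blurs each point of $\mathcal M$ over a distance of order $p^{-1/2}$. Up to constants, $N$ is the expected number of other observations within that distance of a typical point. It counts the partners amongst which a matching can choose at little cost.

#### The constant $\kappa$

Setting $J'=0$ shows that for $\gamma<1$,
$$\kappa(\gamma)=\frac{-2}{\log(1-\rho^2)},\qquad\text{where }\rho\in(0,1)\text{ solves}\quad 2\rho+\frac{1-\rho^2}{\rho}\log(1-\rho^2)=1+\sqrt\gamma.$$
For example $\kappa(0)\approx2.50$, $\kappa(1/4)\approx1.11$ and $\kappa(1/2)\approx0.79$. The constant does not depend on the kernel, the noise level or the order $s$.

## 4 The selected dimension under infinite rank

We now drop **A2** and **A3**, and ask for smoothness instead.

**A4.** *The fields are centred and Gaussian. $\mathcal Z$ is a compact $C^\infty$ submanifold of a Euclidean space, of positive dimension and possibly with boundary, and $\mu$ has a density bounded away from zero. The kernel $f$ extends to a $C^\infty$ positive semi-definite kernel on a neighbourhood of $\mathcal Z$, and $|\phi(z)-\phi(z')|\ge c|z-z'|$ for some $c>0$.*

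An example is the torus with radial basis function kernel studied by Whiteley et al. [2022, Sec. 5.4].

**Theorem 2.** *Assume **A1** and **A4**, and suppose $p/n\to\infty$. Then for every $\epsilon\in(0,1)$, w.h.p.,*
$$\#\Big\{l:\lambda_l^f\ge(1+\epsilon)\frac{2\sigma^2}{n}\Big\}\le\hat r\le\#\Big\{l:\lambda_l^f\ge(1-\epsilon)\frac{2\sigma^2}{n}\Big\}.$$

The proof is given in section C. The theorem identifies the target of the rule when there is no finite rank to recover, and quantifies the reported dependence on the noise level.

The proof also shows that the cut-off corresponds to a singular value $\sigma\sqrt{2p}$ of $\mathbf Y_1$. This is the optimal hard threshold for denoising a low-rank matrix, in the limit of vanishing aspect ratio [Perry, 2009, Gavish and Donoho, 2014]. The rule finds it without being told $\sigma$.

**Relation to the literature.** The rule has also been used by Gray et al. [2023]. To our knowledge, the support for it has so far been numerical and heuristic, and neither consistency nor inconsistency has been proved.

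The closest recent result is due to Chandak and Yun [2026]. They select a dimension using chordal and Bures–Wasserstein distances between the principal subspaces of two halves, and prove consistency above a threshold on signal strength. Their criteria involve no matching of observations. The transitions in theorem 1 have a different origin: they occur although the signal eigenvalues dwarf those of the noise. In that regime the rank can be estimated consistently by other means [Bai and Ng, 2002].

Several ideas in our proofs are borrowed. The function $\sqrt{1-e^{-2u}}$ underlying (2) is the largest correlation between two Gaussian variables with mutual information $u$. It is familiar from rate–distortion theory and information-constrained transport [Bai et al., 2020, Liu, 2023]. Our count of nearly optimal matchings is in the spirit of the essential uniqueness studied by Aldous [2001] for independent costs. It uses a standard device from statistical mechanics, integrating the second derivative of a log-partition function [Ghirlanda and Guerra, 1998]. Our construction of good matchings adapts the parametrisation of monotone sets due to Minty [1962].

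## 5 Discussion

### 5.1 Correlation created by matching and outline of proof of theorem 1

Take $\sigma=1$ and $s=2$. Along a leading noise direction, the first half has standard deviation about $b:=1+\sqrt{p/m}$, because PCA chose that direction. The second half has standard deviation about $1$. If the matching gives the two sets of coordinates correlation $\rho$, retaining the direction changes the squared distance by
$$b^2-2b\rho.\tag{3}$$
When $b>2$, that is when $p>n/2$, no correlation makes this negative. This explains part i).

When $b<2$ we must find how much correlation is available. We show that there are about $N^m$ matchings which are nearly optimal for the signal if $N$ is large, and $e^{o(m)}$ if $N$ is small. Spread over $k$ noise directions, this freedom yields correlation $\sqrt{1-N^{-2/k}}$ in the first case and none in the second. Substituting into (3), multiplying by $k$ and optimising leads to (2).

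The main difficulty is that the signal cost may be far larger than the changes we need to resolve. We avoid estimating it precisely by comparing every matching with the one which is optimal for the signal.

### 5.2 Mixture models

For a finite mixture with $\log n\ll p\ll n$, theorem 1 gives $\hat r=(\kappa(0)+o_P(1))\log n$. If all but about $p$ observations are discarded before the rule is applied, then $\gamma=2$ and the rank is recovered w.h.p. Discarding data therefore restores consistency.

### 5.3 A consistent modification

The spurious components reduce the distance only slightly, so a tolerance removes them.

**Proposition 3.** *Assume **A1** and **A2**, $p/\log n\to\infty$ and $2p/n\to\gamma\in[0,\infty]$. Let $\tau_n\to0$ with $\tau_n/(p^{-1}\log n+n^{-1})\to\infty$. Then w.h.p. the smallest $k$ such that $\mathcal W_k\le(1+\tau_n)\mathcal W_{\hat r}$ is $r$.*

The proof is in section B.2.

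### 5.4 Cases not covered

We have not decided whether $\hat r=r$ when $\gamma\le1$ and $N$ has a finite positive limit, or when $\gamma=1$ and $d\le1$. Theorem 2 does not treat $p=O(n)$. The proofs use rotational invariance of the noise. Finally, part iv) of theorem 1 is a limit on a logarithmic scale, and we make no claim about its accuracy at moderate sample sizes.

## A Preliminary results

Dividing the data by $\sigma$ leaves $\hat r$ unchanged and replaces $f$ by $f/\sigma^2$, so we take $\sigma=1$ in all proofs. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $\operatorname{av}$ and $\operatorname{rms}$ for the average and root mean square over an index in $\{1,\dots,m\}$.

We use two facts about a $q\times q'$ standard Gaussian matrix with $q\ge q'$. First, with probability at least $1-2e^{-x^2/2}$ all its singular values lie in
$$\big[\sqrt q-\sqrt{q'}-x,\ \sqrt q+\sqrt{q'}+x\big]\tag{4}$$
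[Davidson and Szarek, 2001, Thm II.13]. Second, if $q\to\infty$ and $q'/q$ has a positive limit, then for each $\epsilon>0$, w.h.p. at least a fixed positive fraction of them exceed $(1-\epsilon)(\sqrt q+\sqrt{q'})$ [Marchenko and Pastur, 1967].

**Lemma 4.** *Assume **A1** and **A2**. There is a matrix $\mathbf A\in\mathbb R^{p\times r}$, determined by the fields, such that almost surely $(X_j(Z_i))_{j\le p}=\mathbf A\phi(Z_i)$ for all $i$, and $p^{-1}\mathbf A^\top\mathbf A\to\mathbf I_r$ as $p\to\infty$.*

*Proof.* Choose $z_1,\dots,z_r$ whose images under $\phi$ form a basis. Define the $j$th row $A_j$ by $\langle A_j,\phi(z_l)\rangle=X_j(z_l)$ for $l\le r$. The definition of $f$ gives $\mathbb E[A_jA_j^\top]=\mathbf I_r$ and $\mathbb E[A_jX_j(z)]=\phi(z)$. Hence $\mathbb E[(X_j(z)-\langle A_j,\phi(z)\rangle)^2]=0$ for every $z$. The claims follow by independence of the latent variables and the law of large numbers. ∎

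**Lemma 5.** *If $x_1,\dots,x_m,x_1',\dots,x_m'$ are i.i.d. in a fixed bounded subset of $\mathbb R^q$, then $\min_\pi\operatorname{av}_j|x_{\pi(j)}-x_j'|^2=O_P(m^{-c})$ for some $c>0$.*

*Proof.* Partition the set using $O(m^{1/2})$ cubes of side $m^{-1/(2q)}$, and match within cubes as far as possible. The expected number of points left over is at most $\sum_Q\{2m\,\mathbb P(x_1\in Q)\}^{1/2}=O(m^{3/4})$. Match these arbitrarily. ∎

Put $\varrho(u):=\sqrt{1-e^{-2u}}$ for $u\ge0$. This function is increasing and strictly concave, with $\varrho(0)=0$. It is therefore subadditive, and $\varrho(au)\le a\varrho(u)$ for $a\ge1$. Also $\varrho(u)\le\sqrt{2u}$.

**Lemma 6.** *If $x$ is uniform on the unit sphere of $\mathbb R^q$, $q\ge2$, then for $u\ge0$,*
$$\frac{e^{-(q-1)u}}{4q}\le\mathbb P\big(x_1\ge\varrho(u)\big)\le e^{-(q-1)u}.$$

*Proof.* The probability is the integral of $\sin^{q-2}$ over $[0,\arcsin e^{-u}]$ divided by its integral over $[0,\pi]$. The numerator equals
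$$e^{-(q-1)u}\int_0^1y^{q-2}(1-y^2e^{-2u})^{-1/2}\,dy.$$
The last integral lies between $1/(q-1)$ and half the denominator, and the denominator is less than $4$. ∎

## B Proof and supporting results for theorem 1

### B.1 Definitions and preliminaries

Throughout section B we assume **A1**, **A2**, $p/\log n\to\infty$ and $p/m\to\gamma$. Put
$$b:=1+\sqrt{p/m},\qquad\omega:=b/\sqrt p,\qquad K:=\lceil C_1\log m\rceil,$$
where $C_1$ is a sufficiently large constant. Note that $K\omega^2\to0$.

**Coordinates.** By lemma 4 we may condition on the fields and treat $\mathbf A$ as deterministic. Both the rule and the noise law are invariant under rotations, so we may write
$$Y_i=(\xi_i,e_i)\in\mathbb R^r\times\mathbb R^{p-r},\qquad\xi_i=\theta_i+g_i,\qquad\theta_i=\mathbf B\phi(Z_i).$$
Here $g_i,e_i$ are independent standard Gaussian vectors, and the singular values of $p^{-1/2}\mathbf B\in\mathbb R^{r\times r}$ lie in $[1/2,2]$ for large $n$. Write $\mathbf Y_1=[\boldsymbol\Xi\,|\,\mathbf G]$ accordingly, and use primes for the second half. Let $\mathbf P_\star$ project onto the first $r$ coordinates and put $R_j:=|e_j'|$. Let $\mathcal F$ be the $\sigma$-field generated by all the $Z_i,Z_j',g_i,g_j',R_j$.

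**Some events of interest.** Let $\Omega$ be the event that $|g_i|,|g_j'|\le C\sqrt{\log m}$ and $|R_j^2-p|\le C\sqrt{p\log m}$ for all $i,j$. It is independent of the latent variables and holds w.h.p. By Gaussian tail bounds, (4) and the law of large numbers, w.h.p. we also have
$$|Y_i|,|Y_j'|\le C\sqrt p,\qquad\|\mathbf G\|,\|\mathbf G'\|\le Cb\sqrt m,\qquad\boldsymbol\Xi^\top\boldsymbol\Xi,\ \boldsymbol\Xi'^\top\boldsymbol\Xi'\succeq cmp\,\mathbf I_r.\tag{5}$$
There are $O(m^2)$ vectors $x$ of the form $\mathbf P_kY_i$ or $(\mathbf P_k-\mathbf P_r)Y_i$, and they are independent of the second half. So w.h.p., for all of them and all $j$,
$$|\langle x,(0,e_j')\rangle|\le C\sqrt{\log m}\,|(\mathbf I-\mathbf P_\star)x|.\tag{6}$$
Inequalities below are understood to hold on these events. Completing the square in (6) gives
$$|\mathbf P_kY_i-Y_j'|^2\ge|\mathbf P_\star(\mathbf P_kY_i-Y_j')|^2+R_j^2-C\log m.\tag{7}$$
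In particular all squared distances in (1) lie in $[p/2,Cp]$.

**Costs.** Let $\psi(x):=(2p/s)(x/p)^{s/2}$. On any interval of the form $[p/2,Cp]$,
$$c\le\psi'\le C,\qquad|\psi''|\le C/p,\qquad\psi'(p)=1.\tag{8}$$
Define
$$D_k(\pi):=\operatorname{av}_j\psi\big(|\mathbf P_kY_{\pi(j)}-Y_j'|^2\big),\qquad D_k:=\min_\pi D_k(\pi).$$
Then $D_k$ is proportional to $\mathcal W_k^s$, so $\hat r$ minimises $D_k$. The *signal cost* is
$$T(\pi):=\operatorname{av}_j\psi_j(\xi_{\pi(j)}-\xi_j'),\qquad\psi_j(u):=\psi(R_j^2+|u|^2)-\psi(R_j^2).$$
Let $\pi_*$ be an $\mathcal F$-measurable minimiser and $T_*:=T(\pi_*)$. By (8), $c|u|^2\le\psi_j(u)\le C|u|^2$ for $|u|=O(\sqrt p)$. Lemma 5 therefore gives
$$T_*=O_P(1+pm^{-c}),\qquad\text{so}\qquad T_*=o_P(p/\log m).\tag{9}$$

Proposition 9 constructs independent $m\times K$ standard Gaussian matrices $\alpha,\beta$, independent of $\mathcal F$. In terms of these, set
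$$S_k(\pi):=\operatorname{av}_j\sum_{l\le k}\alpha_{\pi(j)l}\beta_{jl},\qquad\Gamma_k:=\max_\pi\{2bS_k(\pi)-T(\pi)+T_*\}.$$
Finally, for $t>0$ we count nearly optimal matchings by
$$F_t:=\frac1m\log\sum_\pi e^{-tm(T(\pi)-T_*)}\ge0.\tag{10}$$

### B.2 Proof of the selection theorem

*Proof of theorem 1.* By lemma 8, w.h.p. $r\le\hat r\le r+K$. By proposition 9, uniformly in $1\le k\le K$,
$$D_r-D_{r+k}=\Gamma_k-kb^2+o_P(kb^2).\tag{11}$$
Let $\cos_k(\pi)$ be the cosine of the angle between the arrays $(\alpha_{\pi(j)l})$ and $(\beta_{jl})$, $j\le m$, $l\le k$, viewed as vectors in $\mathbb R^{mk}$. The norms of these arrays do not depend on $\pi$, so uniformly in $k$ and $\pi$,
$$S_k(\pi)=(1+o_P(1))\,k\cos_k(\pi).$$
In particular the right side of (11) is at most $kb^2(2/b-1+o_P(1))$. If $\gamma>1$, w.h.p. this is negative for all $1\le k\le K$. This proves i).

Now let $\gamma\le1$, so that $b\le2+o(1)$, and fix $t>0$. Put
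$$u_k(\pi):=\frac{mF_t+tm(T(\pi)-T_*)+\log m}{mk-1}.$$
By lemma 6 and (10),
$$\sum_{k=1}^K\sum_\pi\mathbb P\big(\cos_k(\pi)\ge\varrho(u_k(\pi))\mid\mathcal F\big)\le K/m\to0.$$
Comparison with $\pi_*$ shows that w.h.p., for every $k$, a matching attaining $\Gamma_k$ has $T(\pi)-T_*\le9k$. For such a matching, $u_k(\pi)\le\frac m{m-1}(F_t/k+9t+m^{-1}\log m)$. The properties of $\varrho$ and (11) now give, uniformly in $1\le k\le K$,
$$D_r-D_{r+k}\le bk\big\{2\varrho(F_t/k)-b+9\sqrt t+o_P(1)\big\}.\tag{12}$$

Choose $t$ with $9\sqrt t=1/2$. If $k\ge128F_t$ then $2\varrho(F_t/k)\le1/4$. Since $b\ge1$, w.h.p. the right side of (12) is negative for all such $k$. Thus w.h.p. $\hat r-r\le128F_t$, and proposition 11 gives ii) and iii).

For iv), put $h:=\log N$. Proposition 11 gives $F_t\le(1+o_P(1))h$ for each fixed $t$. Since $t$ is arbitrary in (12), uniformly in $0\le k\le K$,
$$\frac{D_r-D_{r+k}}{bh}\le J(k/h)+o_P(1)\frac kh.$$
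Write $\kappa=\kappa(\gamma)$ and take $C_1>\kappa$. At $k=\lfloor\kappa h\rfloor$ the left side is at least $J(\kappa)-o_P(1)$. This follows from (11) and proposition 12 if $\kappa>0$, and is trivial if $\kappa=0$. Hence $\hat a:=(\hat r-r)/h$ satisfies
$$J(\kappa)-J(\hat a)\le o_P(1)(1+\hat a).$$
By strict concavity, for each $\epsilon>0$ the ratio $(J(\kappa)-J(a))/(1+a)$ is bounded away from zero on $\{a\ge0:|a-\kappa|\ge\epsilon\}$. So $\hat a\to\kappa$ in probability. ∎

*Proof of proposition 3.* Every $D_k$ lies in $[cp,Cp]$, and $b^2/p\le2/p+2/m$. By lemma 8, w.h.p. $\mathcal W_r/\mathcal W_{\hat r}\le1+C(p^{-1}\log n+n^{-1})$, whilst $\mathcal W_k/\mathcal W_{\hat r}\ge1+c$ for all $k<r$. ∎

### B.3 Matrix estimates

**Lemma 7.** *W.h.p. $\|\mathbf P_r(\mathbf I-\mathbf P_\star)\|=\|(\mathbf I-\mathbf P_r)\mathbf P_\star\|=\|\mathbf P_r-\mathbf P_\star\|\le C\omega$. Moreover $\hat\lambda_{r+l}=(1+o_P(1))b^2$ uniformly in $1\le l\le K$.*

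*Proof.* The three norms agree because the projections have equal rank. Since $\mathbf Y_1\mathbf Y_1^\top=\boldsymbol\Xi\boldsymbol\Xi^\top+\mathbf G\mathbf G^\top$, (5) gives $\hat\lambda_r\ge cp$. If $\mathbf P_\star x=0$, then
$$m\hat\lambda_r|\mathbf P_rx|^2\le|\mathbf Y_1x|^2\le Cb^2m|x|^2,$$
which proves the first claim.

By interlacing, $m\hat\lambda_{r+l}$ lies between the $(r+l)$th and $l$th eigenvalues of $\mathbf G\mathbf G^\top$. Also $K=o(\min(m,p))$. The second claim follows from (4) if $\gamma\in\{0,\infty\}$, and from (4) and the Marchenko–Pastur law otherwise. ∎

**Lemma 8.** *If $C_1$ is large enough, then w.h.p.:*

*a) $D_k\ge D_r+cp$ for all $k<r$;*

*b) $D_k\ge D_r-C(b^2+\log m)$ for all $k>r$;*

*c) $D_k>D_r$ for all $k>r+K$.*

*Proof.* Lemma 7 gives $|\mathbf P_rY_i-Y_j'|^2=R_j^2+|\xi_i-\xi_j'|^2+O(\omega p)$. So by (9), $D_r\le\operatorname{av}_j\psi(R_j^2)+o_P(p)$. For $k<r$, choose a unit vector $x\in\mathbb R^r$ with $\mathbf P_k(x,0)=0$. By (7) and (8),
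$$D_k\ge\operatorname{av}_j\psi(R_j^2)+c\operatorname{av}_j\langle x,\xi_j'\rangle^2-C\log m.$$
Together with (5), this proves a).

For $k>r$, put $x_i:=(\mathbf P_k-\mathbf P_r)Y_i$. Lemma 7 gives $|\mathbf P_\star x_i|\le C\omega|x_i|$. With (5) and (6), this yields $|\langle x_i,Y_j'\rangle|\le C|x_i|(b+\sqrt{\log m})$. Therefore
$$|\mathbf P_kY_i-Y_j'|^2-|\mathbf P_rY_i-Y_j'|^2=|x_i|^2-2\langle x_i,Y_j'\rangle\ge\tfrac12|x_i|^2-C(b^2+\log m).$$
Apply (8) and average along any matching to get
$$D_k\ge D_r+c\sum_{r<l\le k}\hat\lambda_l-C(b^2+\log m),$$
with constants not depending on $C_1$. This gives b). For $k>r+K$ the sum is w.h.p. at least $Kb^2/2$, which gives c). ∎

**Proposition 9.** *On an extension of the probability space there are independent $m\times K$ standard Gaussian matrices $\alpha,\beta$, jointly independent of $\mathcal F$, such that (11) holds uniformly in $1\le k\le K$.*

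*Proof. Step 1: Gaussian approximation of the scores.* Let $\mathbf V:=[v_{r+1}|\cdots|v_{r+K}]$. Denote its first $r$ rows by $\mathbf V_1=[\bar v_1|\cdots|\bar v_K]$ and its other rows by $\mathbf V_2$. Let $\mathbf U$ hold the corresponding left singular vectors of $\mathbf Y_1$, and let $\mathbf H$ project onto the column space of $\boldsymbol\Xi$.

Lemma 7 gives $\|\mathbf V_1\|\le C\omega$. Since $\boldsymbol\Xi^\top\mathbf U=\mathbf V_1\operatorname{diag}((m\hat\lambda_{r+l})^{1/2})$, (5) gives $\|\mathbf H\mathbf U\|\le C\omega^2$ w.h.p. So all singular values of $(\mathbf I-\mathbf H)\mathbf U$ and of $\mathbf V_2$ are $1-o_P(1)$. Let $\widetilde{\mathbf U}$ and $\widetilde{\mathbf V}$ be the orthonormal factors in the polar decompositions of these two matrices.

Condition on $(Z_i,g_i)_{i\le m}$ and $\mathbf Y_1^\top\mathbf Y_1$. These determine $\mathbf V$, and whether the two matrices have full rank. If they do not, take $\alpha,\beta$ to be fresh Gaussian matrices.

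Otherwise, let $\mathbf O$ be orthogonal with $\mathbf O\boldsymbol\Xi=\boldsymbol\Xi$. Replacing $\mathbf G$ by $\mathbf O\mathbf G$ preserves its law and the conditioning variables, and replaces $\widetilde{\mathbf U}$ by $\mathbf O\widetilde{\mathbf U}$. Thus $\widetilde{\mathbf U}$ is conditionally a uniform orthonormal frame in the range of $\mathbf I-\mathbf H$. Take a fresh $m\times K$ standard Gaussian matrix $\mathbf G_0$ and fresh independent copies $\widetilde R_j$ of $R_j$. Define $\alpha$, and the rows of $\beta$, by
$$\alpha:=\widetilde{\mathbf U}\{\mathbf G_0^\top(\mathbf I-\mathbf H)\mathbf G_0\}^{1/2}+\mathbf H\mathbf G_0,\qquad\beta_j:=(\widetilde R_j/R_j)\widetilde{\mathbf V}^\top e_j'.$$

The orthonormal polar factor of a standard Gaussian matrix is uniform and independent of the other factor, so $\alpha$ is conditionally standard Gaussian. The vectors $\widetilde R_je_j'/R_j$ are independent and standard Gaussian, and are independent of $\mathcal F$, the first half and $\mathbf G_0$. This gives the stated joint law.

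By (4), $\|m^{-1/2}\alpha-\mathbf U\|=o_P(1)$ and $\|\beta\|=O_P(\sqrt m)$. Also $\mathbf V_2^\top e_j'=(R_j/\widetilde R_j)(\mathbf V_2^\top\mathbf V_2)^{1/2}\beta_j$, and $\max_j|R_j/\widetilde R_j-1|=o_P(1)$. Hence, uniformly in $l\le K$,
$$\begin{aligned}\operatorname{rms}_i\big(\langle Y_i,v_{r+l}\rangle-b\alpha_{il}\big)&=o_P(b),\\ \operatorname{rms}_j\big(\langle Y_j',v_{r+l}\rangle-\beta_{jl}-\langle\bar v_l,\xi_j'\rangle\big)&=o_P(1).\end{aligned}\tag{13}$$
Note that $|\langle\bar v_l,\xi_j'\rangle|\le Cb$. Chebyshev's inequality and a union bound show that, uniformly in $l\le K$, the columns of $\alpha$ and $\beta$ have empirical second moments $1+o_P(1)$ and fourth moments $O_P(1)$, and $|\operatorname{av}_i\alpha_{il}\xi_i|=o_P(\sqrt p)$.

*Step 2: squared distances.* Put $\delta(\pi):=(T(\pi)/p)^{1/2}\le C$, so that $\operatorname{rms}_j|\xi_{\pi(j)}-\xi_j'|\le C\sqrt p\,\delta(\pi)$. Let $\mathcal E$ denote any quantity bounded in absolute value by
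$$(k+1)b^2\{O_P(1)\delta(\pi)+o_P(1)\},$$
uniformly in $\pi$ and $0\le k\le K$.

Let $\mathbf M:=\mathbf P_r-\mathbf P_\star$. For $x=(u,e)$, expanding $|\mathbf P_rx|^2-|u|^2$ and using lemma 7 gives
$$|x^\top\mathbf Mx|\le C\omega^2|u|^2+2|u||\mathbf P_r(0,e)|+|\mathbf P_r(0,e)|^2.\tag{14}$$
Since $\mathbf P_r$ has rank $r$, (5) and lemma 7 show that $|\mathbf P_r(0,e_i)|$ and $|\mathbf P_r(0,e_j')|$ have root mean square at most $Cb\omega$. It follows from (14) that
$$\operatorname{rms}_j(Y_j'^\top\mathbf MY_j')\le Cb^2,\qquad\operatorname{av}_j\big|(Y_{\pi(j)}-Y_j')^\top\mathbf M(Y_{\pi(j)}-Y_j')\big|=\mathcal E.$$

For any orthogonal projection $\mathbf P$,
$$|\mathbf PY_i-Y_j'|^2=|Y_j'|^2+(Y_i-Y_j')^\top\mathbf P(Y_i-Y_j')-Y_j'^\top\mathbf PY_j'.$$
Insert $\mathbf P_{r+k}=\mathbf P_\star+\mathbf M+\sum_{l\le k}v_{r+l}v_{r+l}^\top$ and use (13) with the Cauchy–Schwarz inequality. With $i=\pi(j)$, we obtain
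$$|\mathbf P_{r+k}Y_i-Y_j'|^2=R_j^2+|\xi_i-\xi_j'|^2+\Delta_j+\widetilde\Delta_j,\tag{15}$$
where $\operatorname{av}_j|\widetilde\Delta_j|=\mathcal E$ and
$$\Delta_j:=-Y_j'^\top\mathbf MY_j'+\sum_{l\le k}\big\{b^2\alpha_{il}^2-2b\alpha_{il}(\beta_{jl}+\langle\bar v_l,\xi_j'\rangle)\big\}.$$

The moment bounds give $\operatorname{rms}_j\Delta_j=O_P((k+1)b^2)$. Writing $\xi_j'=\xi_{\pi(j)}+(\xi_j'-\xi_{\pi(j)})$ shows that
$$|\operatorname{av}_j\alpha_{\pi(j)l}\langle\bar v_l,\xi_j'\rangle|\le b\{o_P(1)+O_P(1)\delta(\pi)\}.$$
Therefore
$$\operatorname{av}_j\Delta_j=-\operatorname{av}_jY_j'^\top\mathbf MY_j'+kb^2-2bS_k(\pi)+\mathcal E.$$

*Step 3: costs.* By the mean value theorem, $\psi$ applied to (15) equals $\psi(R_j^2+|\xi_i-\xi_j'|^2)+w_j(\Delta_j+\widetilde\Delta_j)$. By (8), $c\le w_j\le C$ and
$$|w_j-1|\le\frac Cp\big(|R_j^2-p|+|\xi_i-\xi_j'|^2+|\Delta_j+\widetilde\Delta_j|\big).$$
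As $Kb^2/p\to0$, we get $\operatorname{av}_j(w_j-1)^2\le C\operatorname{av}_j|w_j-1|\le C\delta(\pi)^2+o_P(1)$. The Cauchy–Schwarz inequality gives $\operatorname{av}_j(w_j-1)\Delta_j=\mathcal E$. Hence
$$D_{r+k}(\pi)=D_\circ+T(\pi)-2bS_k(\pi)+kb^2+\mathcal E,\tag{16}$$
where $D_\circ$ depends on neither $k$ nor $\pi$.

Both $bS_k(\pi)$ and $\mathcal E$ are uniformly $O_P(Kb^2)$. So any minimiser of $D_{r+k}(\pi)$, or of $T(\pi)-2bS_k(\pi)$, has $T(\pi)\le T_*+O_P(Kb^2)=o_P(p)$. At these matchings $\mathcal E=o_P((k+1)b^2)$. Taking minima in (16) and subtracting from the case $k=0$ proves (11). ∎

### B.4 Counting nearly optimal matchings

Assume **A3** for the rest of section B. For $x\in\mathbf B\widetilde{\mathcal M}$, let $\Pi_x$ be the orthogonal projection onto the tangent space at $x$.

**Lemma 10.** *There is $\epsilon_0>0$ such that the following hold on $\Omega$ for large $n$.*

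*a) If $x,x'\in\mathbf B\mathcal M$ are within $10\epsilon_0\sqrt p$ of $x_0\in\mathbf B\mathcal M$, then $|(\mathbf I-\Pi_{x_0})(x-x')|\le|x-x'|/10$.*

*b) If $|u|,|u'|\le10\epsilon_0\sqrt p$, then for all $j,j'$,*
$$|\nabla\psi_j(u)-\nabla\psi_{j'}(u')-2(u-u')|\le\frac{|u-u'|}{10}+\frac{|R_j^2-R_{j'}^2|}{\sqrt p}.$$

*Proof.* Near each of its points, $\widetilde{\mathcal M}$ is the graph of a function on the tangent space whose derivative vanishes at that point. By compactness, the analogue of a) for $\mathcal M$ holds with $1/40$ in place of $1/10$, on balls of some fixed radius. Part a) follows because $\mathbf B$ has condition number at most $4$.

For b), note that $\nabla\psi_j(u)=2\psi'(R_j^2+|u|^2)u$. On the stated ball, (8) gives
$$\|\nabla^2\psi_j(u)-2\mathbf I\|\le C\epsilon_0^2+o(1),\qquad|\nabla\psi_j(u)-\nabla\psi_{j'}(u)|\le C\epsilon_0|R_j^2-R_{j'}^2|/\sqrt p.$$
Take $\epsilon_0$ small. ∎

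We say that $i$ is *near* $j$ if $|\xi_i-\xi_j'|\le\epsilon_0\sqrt p$.

**Proposition 11.** *For fixed $t>0$, $F_t\le(1+o(1))\log(1+N)+O_P(1)$. If $N\to0$, then $F_t=o_P(1)$.*

*Proof.* Let $\nu$ be the probability distribution on matchings proportional to $e^{-tmT(\pi)}$. Write $mH$ for its entropy and $\overline T$ for the mean of $T$ under $\nu$. Then $F_t=H-t(\overline T-T_*)$. Since $F_t\ge0$ and $\overline T\ge T_*$,
$$F_t\le H,\qquad\overline T\le T_*+H/t.\tag{17}$$
Let $\nu_j(i):=\nu(\pi(j)=i)$, and note that $\sum_j\nu_j(i)=1$. We first show that the possible partners of $j$ are close to one another, and then count them.

*Step 1: a variance bound.* Summing over the partners of the other indices gives
$$\nu_j(i)\propto w_{ij}\exp\{-t\psi_j(\xi_i-\theta_j'-g_j')\},$$
with positive weights $w_{ij}$ which do not involve $Z_j'$. Define
$$V_j:=\sum_{i,i'}\nu_j(i)\nu_j(i')\big|\Pi_{\theta_j'}\{\nabla\psi_j(\xi_i-\xi_j')-\nabla\psi_j(\xi_{i'}-\xi_j')\}\big|^2.$$
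We claim that
$$\mathbb E[V_j\mathbf 1_\Omega]\le C/t.\tag{18}$$

This is trivial if $d=0$. Otherwise, cover $\mathcal M$ by finitely many $C^2$ parametrisations $\varphi:[0,1]^d\to\widetilde{\mathcal M}$ with injective derivative. By **A3**, the law of $\phi(Z_j')$ is at most a constant times the sum of the images of Lebesgue measure under these maps. It is therefore enough to fix all the other variables, substitute $\theta_j'=\mathbf B\varphi(y)$, and bound $\int V_j\,dy$.

Put $\chi_i(y):=\psi_j(\xi_i-\mathbf B\varphi(y)-g_j')$ and $\mathcal L(y):=\log\sum_iw_{ij}e^{-t\chi_i(y)}$. On $\Omega$, (8) bounds the first and second derivatives of $\chi_i$ by $Cp$. For each coordinate $a$ we thus have $|\partial_a\mathcal L|\le Ctp$ and
$$\partial_a^2\mathcal L=t^2\operatorname{Var}_{\nu_j}(\partial_a\chi)-t\,\mathbb E_{\nu_j}[\partial_a^2\chi].$$
Integrating over the cube, first in $y_a$, gives $\int\operatorname{Var}_{\nu_j}(\partial_a\chi)\,dy\le Cp/t$.

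Now $\partial_a\chi_i=-\langle\nabla\psi_j(\xi_i-\xi_j'),\mathbf B\partial_a\varphi\rangle$. The vectors $\mathbf B\partial_a\varphi$ span the tangent space and form a matrix with least singular value at least $c\sqrt p$. So $\sum_a\operatorname{Var}_{\nu_j}(\partial_a\chi)\ge cpV_j$, which proves (18).

If $i$ and $i'$ are both near $j$, lemma 10 shows that the norm in the definition of $V_j$ is at least
$$2|\Pi_{\theta_j'}(\xi_i-\xi_{i'})|-\tfrac1{10}|\xi_i-\xi_{i'}|\ge|\theta_i-\theta_{i'}|-3|g_i-g_{i'}|.$$
Consequently
$$\Theta:=\operatorname{av}_j\sum_{i,i'\text{ near }j}\nu_j(i)\nu_j(i')|\theta_i-\theta_{i'}|^2\le2\operatorname{av}_jV_j+72\operatorname{av}_i|g_i|^2=O_P(1).$$

*Step 2: an entropy bound.* Fix $\tau>0$ and put
$$\ell_{ii'}:=\min\{\tau|\theta_i-\theta_{i'}|^2,\,2\log m\},\qquad\Sigma_{i'}:=\sum_ie^{-\ell_{ii'}}.$$
Relative entropy is non-negative, so for each $i'$ the entropy of $\nu_j$ is at most $\sum_i\nu_j(i)\ell_{ii'}+\log\Sigma_{i'}$. Average this over $i'\sim\nu_j$ and then over $j$. Subadditivity of entropy and Jensen's inequality give
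$$H\le\tau\Theta+4\log m\cdot\operatorname{av}_j\nu_j\{i:i\text{ is not near }j\}+\log(1+U_\tau),$$
where $U_\tau:=\operatorname{av}_{i'}\Sigma_{i'}-1\ge0$.

By Markov's inequality the middle term is at most $C\overline T\log m/p$. By (9) and (17), this is at most $o_P(1)+o(1)H$. Hence
$$(1-o(1))H\le\tau\Theta+\log(1+U_\tau)+o_P(1).$$
Under **A3**, any ball of radius $x$ has probability at most $Cx^d$ under the law of $\phi(Z_1)$. Therefore
$$\mathbb EU_\tau\le m^{-1}+m\,\mathbb Ee^{-\tau|\theta_1-\theta_2|^2}\le m^{-1}+C\tau^{-d/2}N.$$
Taking $\tau=1$ and using (17) proves the first claim. If $N\to0$ then $U_\tau=o_P(1)$ for each $\tau$. Since $\Theta=O_P(1)$ does not depend on $\tau$, letting $\tau\downarrow0$ proves the second. ∎

### B.5 Matching the noise

**Proposition 12.** *Suppose $\gamma\le1$ and $N\to\infty$. Fix $a\in(0,C_1)$ and let $k=\lfloor a\log N\rfloor$. Then $\Gamma_k\ge2bk\varrho(1/a)-o_P(\log N)$.*

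*Proof. Step 1: blocks.* Put $L:=(\log N)^{1/4}$. Call $j$ *regular* if $\pi_*(j)$ is near $j$, $|g_{\pi_*(j)}|\le L$, $|g_j'|\le L$ and $|R_j^2-p|\le L\sqrt p$. By (9) and Markov's inequality, all but $o_P(m)$ indices are regular.

Cover $\mathbf B\mathcal M$ by a bounded number of balls of radius $\epsilon_0\sqrt p$ centred in $\mathbf B\mathcal M$. Assign each regular $j$ to the first ball containing $\theta_j'$. Within a ball with centre $x_0$, group the indices according to which cube of a unit grid in the tangent space contains $\Pi_{x_0}(\xi_{\pi_*(j)}+\xi_j')$. Call these groups *blocks*. They are $\mathcal F$-measurable, and there are at most $Cp^{d/2}$ of them.

Let $j,j'$ lie in one block, and let $i,i'$ lie in its image under $\pi_*$. Put $x:=\xi_{i'}-\xi_i$, $y:=\xi_{j'}'-\xi_j'$ and
$$\Upsilon:=\psi_j(\xi_{i'}-\xi_j')-\psi_j(\xi_i-\xi_j')-\psi_{j'}(\xi_{i'}-\xi_{j'}')+\psi_{j'}(\xi_i-\xi_{j'}').$$
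These four points, and their noise-free versions, lie within $3\epsilon_0\sqrt p$ of $x_0$. Integrating lemma 10 b) along the segment from $\xi_i$ to $\xi_{i'}$ gives
$$|\Upsilon-2\langle x,y\rangle|\le|x|\big(\tfrac1{10}|y|+2L\big).\tag{19}$$

First take $i=\pi_*(j)$ and $i'=\pi_*(j')$. Then $\Upsilon\ge0$, since exchanging these partners cannot improve $\pi_*$. The definition of a block and lemma 10 a) give
$$|x+y|\le\sqrt d+\tfrac1{10}(|x|+|y|)+5L.$$
Combining this with (19),
$$|x|^2+|y|^2=|x+y|^2-2\langle x,y\rangle\le\tfrac1{10}(|x|^2+|y|^2)+2L|x|+CL^2.$$
So $|x|,|y|\le CL$. Thus the points of a block have diameter at most $CL$, and so do their partners.

Returning to general $i,i'$, (19) now gives $|\Upsilon|\le CL^2$. Fixing $i'$ and $j'$, we see that within a block $\psi_j(\xi_i-\xi_j')$ is a function of $i$ plus a function of $j$, up to an error of at most $CL^2$. Hence every $\pi$ obtained from $\pi_*$ by permuting partners within blocks satisfies
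$$T(\pi)-T_*\le CL^2=o(\log N).\tag{20}$$

*Step 2: rematching within blocks.* Blocks of size below $N/L$ together contain at most $Cp^{d/2}N/L=o(m)$ indices. Condition on $\mathcal F$ and consider a block of size $M\ge N/L$. In this step $\alpha_i,\beta_j\in\mathbb R^k$ denote the first $k$ entries of the rows of $\alpha,\beta$.

Fix $u\in(0,1/a)$. Join an index $j$ of the block to an index $i$ of its image if the cosine between $\alpha_i$ and $\beta_j$ is at least $\varrho(u)$. By lemma 6 each edge has probability $q_k\ge N^{-au}/(4k)$. So $Mq_k\to\infty$ uniformly over these blocks.

Give each edge $ij$ the weight $1/\max(\deg i,\deg j)$. The weights at each vertex sum to at most one. By integrality of the bipartite matching polytope, there is a set of disjoint edges whose size is at least the total weight.

Given that $ij$ is an edge, each of $\deg i-1$ and $\deg j-1$ is binomial with parameters $M-1$ and $q_k$. The larger degree then has mean at most $1+Mq_k+\sqrt{2Mq_k}$. By Jensen's inequality, the expected total weight is at least
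$$\frac{M^2q_k}{1+Mq_k+\sqrt{2Mq_k}}=(1-o(1))M.$$

Use such disjoint edges in every large block, complete them arbitrarily within the block, and keep $\pi_*$ elsewhere. The resulting $\pi$ satisfies (20), and all but $o_P(m)$ of its pairs have cosine at least $\varrho(u)$.

Both $\operatorname{av}_i(|\alpha_i|-\sqrt k)^2$ and $\operatorname{av}_j(|\beta_j|-\sqrt k)^2$ are $O_P(1)$, so $\operatorname{av}_j\big||\alpha_{\pi(j)}||\beta_j|-k\big|=o_P(k)$. Therefore $S_k(\pi)\ge k(\varrho(u)-o_P(1))$. Since $u<1/a$ was arbitrary, the result follows. ∎

## C Proof and supporting results for theorem 2

Throughout section C we assume **A1**, **A4** and $p/n\to\infty$. Define $\psi$ and $D_k(\pi)$ as in section B.1, and let $\hat\pi$ attain $D_{\hat r}$. Let $\boldsymbol\Phi$ and $\boldsymbol\Phi'$ have rows $\phi(Z_i)$ and $\phi(Z_j')$, and put
$$\mathbf K:=\boldsymbol\Phi\boldsymbol\Phi^\top,\qquad\boldsymbol\Lambda:=\operatorname{diag}(\lambda_l^f),\qquad\phi_t:=(\boldsymbol\Lambda+t\mathbf I)^{-1/2}\phi.$$
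Call a quantity *negligible* if it is $O_P(m^{-c})$ for some $c>0$.

### C.1 Proof of the threshold theorem

*Proof of theorem 2.* Write $\mathbf S\approx\mathbf S'$ if $(1-\epsilon_n)\mathbf S'\preceq\mathbf S\preceq(1+\epsilon_n)\mathbf S'$ for some $\epsilon_n=o_P(1)$. We have
$$m^{-1}(\boldsymbol\Phi^\top\boldsymbol\Phi+\mathbf I)\approx\boldsymbol\Lambda+m^{-1}\mathbf I,\qquad p^{-1}\mathbf Y_1\mathbf Y_1^\top\approx\mathbf K+\mathbf I.\tag{21}$$
For the first relation, the expected squared Hilbert–Schmidt distance of $\operatorname{av}_i\phi_{1/m}(Z_i)\phi_{1/m}(Z_i)^\top$ from its mean is at most $m^{-1}\sup_z|\phi_{1/m}(z)|^4$, which tends to zero by lemma 13. The second follows from (4), because given the latent variables the columns of $\mathbf Y_1$ are i.i.d. $\mathcal N(0,\mathbf K+\mathbf I)$.

By (21) and the min–max principle, uniformly in $l\le m$,
$$\hat\lambda_l=(1+o_P(1))\,p(\lambda_l^f+m^{-1}).$$
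In particular $\hat\lambda_m\to\infty$ in probability. Inverting the second relation gives $\|(\mathbf K+\mathbf I)^{-1}-p(\mathbf Y_1\mathbf Y_1^\top)^{-1}\|=o_P(1)$. So if $u_l$ is the $l$th left singular vector of $\mathbf Y_1$, then uniformly in $l\le m$,
$$|\mathbf K(\mathbf K+\mathbf I)^{-1}u_l-\rho_lu_l|=o_P(1),\qquad\rho_l:=\frac{m\lambda_l^f}{1+m\lambda_l^f}.\tag{22}$$

Put $\zeta_{il}:=\langle Y_i,v_l\rangle=(m\hat\lambda_l)^{1/2}(u_l)_i$ and $\zeta_{jl}':=\langle Y_j',v_l\rangle$, and let $a(z):=(\mathbf K+\mathbf I)^{-1}\boldsymbol\Phi\phi(z)$. Gaussian conditioning on $\mathbf Y_1$ and the latent variables gives
$$\zeta_{jl}'=(m\hat\lambda_l)^{1/2}\langle a(Z_j'),u_l\rangle+\varepsilon_{jl},$$
where $(\varepsilon_{jl})_{j\le m}$ is conditionally centred Gaussian with covariance $\mathbf I+\boldsymbol\Phi'(\boldsymbol\Phi^\top\boldsymbol\Phi+\mathbf I)^{-1}\boldsymbol\Phi'^\top$. By (21) and lemma 13, the second summand has trace at most $m^{1/2}$ w.h.p. Gaussian concentration of the norm and a union bound then give $\max_{l\le m}\operatorname{rms}_j\varepsilon_{jl}=O_P(1)$.

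Next, $\boldsymbol\Phi^\top(\mathbf K+\mathbf I)^{-2}\boldsymbol\Phi\preceq(\boldsymbol\Phi^\top\boldsymbol\Phi+\mathbf I)^{-1}$. So by (21), lemma 14, and lemma 13 with $\eta$ small enough, w.h.p.
$$\sum_j|a(Z_j')-a(Z_{\hat\pi(j)})|^2\le2\operatorname{av}_j|\phi_{1/m}(Z_j')-\phi_{1/m}(Z_{\hat\pi(j)})|^2=o_P(1).$$
The number $\langle a(Z_i),u_l\rangle$ is the $i$th entry of $\mathbf K(\mathbf K+\mathbf I)^{-1}u_l$. Combining these facts with (22), uniformly in $l\le m$,
$$\operatorname{rms}_j\big(\zeta_{jl}'-\rho_l\zeta_{\hat\pi(j)l}\big)=o_P(\hat\lambda_l^{1/2}).$$

Passing from $\mathbf P_{l-1}$ to $\mathbf P_l$ changes the squared distance of the pair $(i,j)$ by $\zeta_{il}^2-2\zeta_{il}\zeta_{jl}'$. By lemma 14, (8) and the mean value theorem, there are weights $w_{jl}\in[c,C]$ such that, uniformly in $2\le l\le m$,
$$D_l(\hat\pi)-D_{l-1}(\hat\pi)=(1-2\rho_l)\operatorname{av}_jw_{jl}\zeta_{\hat\pi(j)l}^2+o_P(\hat\lambda_l).$$
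The average on the right is at least $c\hat\lambda_l$.

The pair $(\hat r,\hat\pi)$ minimises $D_k(\pi)$ jointly, and $\hat r<m$ w.h.p. by lemma 14. So the left side is non-negative at $l=\hat r+1$, and non-positive at $l=\hat r$ if $\hat r\ge2$. Since also $\rho_1\to1$, we conclude that
$$\rho_{\hat r+1}\le\tfrac12+o_P(1),\qquad\rho_{\hat r}\ge\tfrac12-o_P(1).$$
Thus $m\lambda_{\hat r+1}^f\le1+o_P(1)$ and $m\lambda_{\hat r}^f\ge1-o_P(1)$. Restoring $\sigma$ and recalling $m=n/2$ proves the theorem. ∎

### C.2 Smoothness and displacement estimates

**Lemma 13.** *For each $\eta>0$ there is $C_\eta$ such that for all $t\in(0,1]$ and $z,z'\in\mathcal Z$,*
$$|\phi_t(z)|\le C_\eta t^{-\eta},\qquad|\phi_t(z)-\phi_t(z')|\le C_\eta t^{-\eta}|\phi(z)-\phi(z')|.$$
*Moreover $\lambda_l^f$ decays faster than any power of $l$.*

*Proof.* For a unit vector $x$, the function $g:=\langle x,\phi_t\rangle$ has $L_2(\mu)$ norm at most $1$, and norm at most $t^{-1/2}$ in the reproducing kernel Hilbert space of $f$. It extends, with the same norm, to the space of the extended kernel. Derivatives of functions in the space of a $C^\infty$ kernel are bounded on compact sets by constant multiples of their norm [Steinwart and Christmann, 2008, Cor. 4.36]. So $\|g\|_{C^q}\le C_qt^{-1/2}$ for every $q$.

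For $\eta\in(0,1)$ and $q$ large enough, the Gagliardo–Nirenberg inequality [Nirenberg, 1959], applied in charts, gives
$$\|g\|_{C^1}\le C\|g\|_{L_2}^{1-\eta}\|g\|_{C^q}^{\eta}\le C_\eta t^{-\eta}.$$
Here we used the lower bound on the density. Taking the supremum over $x$ and using the last condition of **A4** proves both inequalities.

Finally, for $t=\lambda_l^f\in(0,1]$,
$$\frac l2\le\sum_i\frac{\lambda_i^f}{\lambda_i^f+t}=\mathbb E|\phi_t(Z_1)|^2\le C_\eta^2(\lambda_l^f)^{-2\eta}.\qquad∎$$

**Lemma 14.** *W.h.p. all squared distances in (1) lie in $[p/2,Cp]$. Both $\hat r/m$ and $\operatorname{av}_j|\phi(Z_{\hat\pi(j)})-\phi(Z_j')|^2$ are negligible.*

*Proof.* Let $\mathbf X,\mathbf X'$ be the noise-free halves, with rows $x_i,x_j'$. Let $\mathbf X_\pi'$ have $x_j'$ as its $\pi(j)$th row. Write $\|\cdot\|_*$ for the Frobenius norm divided by $\sqrt{mp}$. By Gaussian and chi-squared tail bounds, w.h.p. for all $i,j,k$ we have $|Y_i|,|x_j'|\le C\sqrt p$,
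$$\tfrac p2|\phi(Z_i)-\phi(Z_j')|^2\le|x_i-x_j'|^2\le2p|\phi(Z_i)-\phi(Z_j')|^2,\tag{23}$$
and
$$|\mathbf P_kY_i-Y_j'|^2=p+|\mathbf P_kY_i-x_j'|^2+O(\sqrt{p\log m}).$$
This proves the first claim. With (8) it also shows that, up to an additive error which is negligible uniformly in $k$ and $\pi$,
$$c\|\mathbf Y_1\mathbf P_k-\mathbf X_\pi'\|_*^2\le\frac{D_k(\pi)-\psi(p)}p\le C\|\mathbf Y_1\mathbf P_k-\mathbf X_\pi'\|_*^2.\tag{24}$$

We record three further facts. Let $k_0:=\lfloor\sqrt m\rfloor$.

- Each of $\mathbf X,\mathbf X'$ is within negligible $\|\cdot\|_*$ distance of a matrix of rank at most $k_0$. Indeed, truncating the Karhunen–Loève expansion gives mean squared error $\sum_{l>k_0}\lambda_l^f$, and lemma 13 applies.
- Both $\|\mathbf X\|_*^2$ and $\|\mathbf X'\|_*^2$ equal $\int f(z,z)\,\mu(dz)+O_P(m^{-1/2})$, by Chebyshev's inequality.
- By (4), w.h.p. $\|\mathbf H(\mathbf Y_1-\mathbf X)\|_*\le2\sqrt{k/m}$ for every $k$ and every orthogonal projection $\mathbf H$ of rank at most $k$.

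We have $\mathbf Y_1\mathbf P_k=\mathbf H_k\mathbf Y_1$, where $\mathbf H_k$ projects onto the first $\min(k,m)$ left singular vectors. The third fact and the identity $\|\mathbf X-\mathbf H_k\mathbf X\|_*^2=\|\mathbf X\|_*^2-\|\mathbf H_k\mathbf X\|_*^2$ give the following implication, for possibly random $k$:

(∗) *If $k/m$ and $(\|\mathbf X\|_*-\|\mathbf Y_1\mathbf P_k\|_*)_+$ are negligible, then so is $\|\mathbf Y_1\mathbf P_k-\mathbf X\|_*$.*

The projection $\mathbf H_{k_0}$ maximises $\|\mathbf H\mathbf Y_1\|_*$ amongst projections of rank at most $k_0$. By the first and third facts, (∗) therefore applies to $k_0$. Since $\phi$ is Lipschitz, lemma 5 and (23) give a matching $\pi_0$ for which $\|\mathbf X-\mathbf X_{\pi_0}'\|_*$ is negligible. Comparing $(\hat r,\hat\pi)$ with $(k_0,\pi_0)$ in (24), we find that $\|\mathbf Y_1\mathbf P_{\hat r}-\mathbf X_{\hat\pi}'\|_*$ is negligible.

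So $\mathbf Y_1\mathbf P_{\hat r}$ is within negligible distance of a matrix of rank at most $k_0$. By (21), w.h.p. it has $\min(\hat r,m)$ singular values of size at least $\sqrt{p/2}$. The Eckart–Young theorem then shows that $(\min(\hat r,m)-k_0)_+/m$ is negligible, and hence so is $\hat r/m$.

By the second fact, (∗) now applies to $\hat r$. The triangle inequality shows that $\|\mathbf X-\mathbf X_{\hat\pi}'\|_*$ is negligible, and (23) completes the proof. ∎
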